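# A Short Analysis of Combinatorial Pure Exploration with Complement-Based Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the identification of the best set in a family of sets of bandit arms, when rewards lie in $[0,1]$ and the best set is unique. Gabillon et al. [2016] measure the difficulty of this task by comparing each set with the better set from which it is easiest to distinguish. We give a short, self-contained proof of their fixed budget error bound, for the same algorithm and with the same constants. The proof rests on one deterministic inequality that compares arm complexities under two arbitrary mean vectors. We apply it from the true means to the estimates, and then from the estimates back to the true means. We also give short proofs of their fixed confidence bound and of their comparison with the complexity of Chen et al. [2014].

## 1 Introduction

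In combinatorial pure exploration, a learner samples individual arms in order to find the feasible set of arms with the largest total mean. Chen et al. [2014] introduced the general problem and gave guarantees in terms of arm gaps and a global parameter, the width of the family. Gabillon et al. [2016] replaced these with a finer complexity, based on the *complement* of a decision. Their fixed budget algorithm follows the phased scheme of Audibert et al. [2010] and Bubeck et al. [2013]: after each phase, it stops sampling the arm that looks simplest.

The difficulty in analyzing this algorithm is that the crude estimates of deactivated arms keep entering later comparisons. The original proof controls them through ten propositions and four lemmas. It follows chains of complements, carries a two-part induction hypothesis, and separates many cases according to how true and estimated complements overlap.

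We replace this analysis with a perturbation inequality (Lemma 2). Its main feature is that it holds for any two vectors, so their roles can be exchanged. One application shows that simple arms look simple. The reverse application shows that the arm that looks simplest is in fact simple. No chains of complements or cases on membership in the optimal set are needed, and the only external result is Hoeffding's inequality.

Several ingredients come from Gabillon et al. [2016], whose Appendices F–H we follow for the statements and algorithms. These are the concentration events, the second part of their induction hypothesis, and the bound on confidence widths in the fixed confidence setting. Our Lemma 1 is their Proposition 4, with a direct proof. Everything we use from them is proved again here.

Related ideas appear in later work on other algorithms. Huang et al. [2018] give a short fixed confidence analysis in terms of the sup-norm perturbation needed to change the status of an arm. They also use the principle that errors on settled arms do not disturb the remaining ones, and theirs is the closest approach to ours (see Section 7). The version spaces of Cao and Krishnamurthy [2019], restricted to decisions, are sublevel sets of the function $g$ defined below. Their fixed budget bound uses additional combinatorial parameters, and its gaps are measured against the optimum and can be smaller than those used here. The reduction of Balagopalan et al. [2026] turns fixed confidence algorithms into new fixed budget algorithms, losing a factor logarithmic in the budget in the exponent. We are not aware of an earlier simplified proof of Theorem 1 below.

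## 2 Problem Formulation and Results

Let $\mathcal K=\{1,\dots,K\}$ be the set of arms. Arm $i$ yields i.i.d. rewards in $[0,1]$ with mean $\mu_i$. Let $\mathcal C$ be a family of subsets of $\mathcal K$, called decisions. Every arm belongs to some decision and is missing from another, as is needed for its complexity to be defined. We write $\oplus$ for symmetric difference.

For $x\in\mathbb R^K$, let $x_U=\sum_{i\in U}x_i$, and let $U^*(x)$ be any decision maximizing $x_U$. We assume that $U^*=U^*(\mu)$ is the unique maximizer for $\mu$. All other ties are broken arbitrarily.

### 2.1 The Complexity

For distinct decisions $U,V$ and an arm $i$, define

$$
G_{V,U}(x)=\frac{x_V-x_U}{|U\oplus V|},\qquad
g_U(x)=\max_{V\ne U}G_{V,U}(x),\qquad
G_i(x)=\min_{U:\ i\in U\oplus U^*(x)}g_U(x). \tag{1}
$$

We have $g_U(x)\le 0$ exactly when $U$ is optimal for $x$. Also $g_U(x)\ge0$ for all $U\neq U^*(x)$, so $G_i(x)\ge 0$.

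For $U\ne U^*$, the *complement* $\mathsf C_U$ is a decision $V$ attaining $g_U(\mu)$. The *simplicity* of arm $i$ is $G_i=G_i(\mu)\in(0,1]$, and its *complexity* is $H_i=G_i^{-2}$. This is the form of the complexity that Gabillon et al. [2016] use in their analysis. Proposition 1 checks that it agrees with their primary definition. Sorting the simplicities as $G_{(1)}\ge\dots\ge G_{(K)}$, we set

$$
H=\sum_{i\in\mathcal K}H_i,\qquad \overline H=\max_{1\le k\le K}\frac{K+1-k}{G_{(k)}^2}.
$$

### 2.2 The Fixed Budget Setting

Given a budget $n>K$, let $\overline{\log}(K)=\sum_{k=1}^K1/k$, $n_0=0$, and

$$
n_k=\left\lceil\frac{n-K}{\overline{\log}(K)\,(K+1-k)}\right\rceil .
$$

> **Fixed budget algorithm** [Gabillon et al., 2016]. Start with all arms active. For $k=1,\dots,K$:
>
> 1. Draw $n_k-n_{k-1}$ new samples from every active arm. Let $\widehat\mu(k)$ be the vector of empirical means of all $K$ arms.
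> 2. Deactivate an active arm $j_k$ with the largest value of $G_i(\widehat\mu(k))$.
>
> Output $\widehat U=U^*(\widehat\mu(K))$.

The number of samples is $\sum_k n_k\le n$. Definition (1) also covers empirical ties: an arm on which two empirical optima differ has estimated simplicity zero. The following is the main theorem.

**Theorem 1** (Gabillon et al., 2016). *Under the assumptions of this section, for every $n>K$,*

$$
\mathbb P\big(\widehat U\ne U^*\big)\le 2K^2\exp\left(-\frac{n-K}{32\,\overline{\log}(K)\,\overline H}\right).
$$

### 2.3 The Fixed Confidence Setting

Fix $\delta\in(0,1)$. After $t$ samples in total, let $T_i$ and $\widehat\mu_i$ be the sample count and empirical mean of arm $i$. Suppressing the dependence on $t$, put

$$
\beta_i=\sqrt{\frac{\log(4Kt^2/\delta)}{2T_i}},\qquad
\widehat G^\pm_{V,U}=G_{V,U}(\widehat\mu)\pm\frac{\sum_{i\in U\oplus V}\beta_i}{|U\oplus V|},\qquad
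g^\pm_U=\max_{V\neq U}\widehat G^\pm_{V,U}.
$$

Since $\widehat G^+_{U,V}=-\widehat G^-_{V,U}$, the two candidate families of Gabillon et al. [2016] can be written as

$$
\mathcal U_t=\{U: g_U^-<0\},\qquad \mathcal U_t'=\{U:g_U^-<g_U^+/2\}.
$$

The family $\mathcal U_t$ always contains $U^*(\widehat\mu)$.

> **Fixed confidence algorithm** [Gabillon et al., 2016]. Sample every arm once. While $|\mathcal U_t|>1$:
>
> 1. Choose $(U_t,V_t)$ maximizing $\widehat G^+_{V,U}$ over $U\in\mathcal U'_t$ and $V\ne U$.
> 2. Of $U_t\setminus V_t$ and $V_t\setminus U_t$, take the set with the larger sum of the $\beta_i$. Sample an arm $I(t)$ with the largest $\beta_i$ in that set.
>
> Output the member of $\mathcal U_t$.

**Theorem 2** (Gabillon et al., 2016). *Under the assumptions of this section, with probability at least $1-\delta$ this algorithm outputs $U^*$ after $O(H\log(HK/\delta))$ samples.*

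## 3 Stability Properties of the Complexity

This section contains the two deterministic lemmas behind the analysis. If two decisions differ at arm $i$, then one of them differs from $U^*(x)$ at $i$. Hence

$$
G_i(x)\le\max\{g_U(x),g_V(x)\}\qquad\text{for all } i\in U\oplus V. \tag{2}
$$

The first lemma says that passing to a complement does not increase $g$.

**Lemma 1.** *If $g_U(x)=G_{V,U}(x)\ge0$, then $g_V(x)\le g_U(x)$.*

*Proof.* Let $g=g_U(x)$. For every decision $W$,

$$
x_W-x_V=(x_W-x_U)-(x_V-x_U)\le g\,|W\oplus U|-g\,|V\oplus U|\le g\,|W\oplus V|,
$$

where the last step is the triangle inequality. □

The second lemma says that when the means change, any loss of simplicity can be charged to a single arm $j$. The simpler that arm is, the more its mean must have moved.

**Lemma 2.** *Let $x,y\in\mathbb R^K$.*

*(i) For every decision $U\ne U^*(x)$, there is an arm $j$ such that*

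$$
G_j(x)\le g_U(x)\le g_U(y)+|x_j-y_j|.
$$

*(ii) For every arm $i$, there is an arm $j$ such that*

$$
G_i(y)\ge\max\{G_i(x),G_j(x)\}-|x_j-y_j|.
$$

*Proof.* (i) Let $V$ attain $g_U(x)\geq 0$, and let $j$ maximize $|x_j-y_j|$ over $U\oplus V$. The first inequality follows from (2) and Lemma 1. The second holds because $G_{V,U}(x)\le G_{V,U}(y)+|x_j-y_j|$.

(ii) Consider $U^*(y)$ and a decision attaining the minimum that defines $G_i(y)$. They differ at $i$, so one of them, say $U$, differs from $U^*(x)$ at $i$. This gives $G_i(x)\le g_U(x)$. Whichever of the two it is, $g_U(y)\le G_i(y)$. Now apply (i) to $U$. □

Finally, we verify that $H_i$ is the complexity in equation (4) of Gabillon et al. [2016]. This serves only to match the statements and is not used in the proofs below.

**Proposition 1.** *For every arm $i$, $H_i=\max\{g_U(\mu)^{-2}: U\ne U^*,\ i\in U\oplus\mathsf C_U\}$.*

*Proof.* If $i\in U\oplus \mathsf C_U$, then $G_i\le g_U(\mu)$ by (2) and Lemma 1. To obtain equality, take a decision $U$ with the largest $\mu_U$ among those attaining the minimum that defines $G_i$. Its complement has a larger mean and, by Lemma 1, no larger value of $g$. So $\mathsf C_U$ must agree with $U^*$ at $i$, that is, $i\in U\oplus\mathsf C_U$. □

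## 4 The Fixed Budget Bound: Proof of Theorem 1

Draw an infinite sequence of rewards for each arm in advance, and let $\overline X_{i,s}$ be the average of the first $s$ rewards of arm $i$. Define

$$
\xi=\Big\{|\overline X_{i,n_k}-\mu_i|\le \tfrac18G_{(k)}\ \text{ for all } 1\le i,k\le K\Big\}.
$$

Hoeffding's inequality [Hoeffding, 1963] states that $\mathbb P(|\overline X_{i,s}-\mu_i|>\varepsilon)\le2e^{-2s\varepsilon^2}$. Thus $\xi$ fails with probability at most

$$
2K\sum_{k=1}^K\exp\left(-\frac{n_kG_{(k)}^2}{32}\right)\le 2K^2\exp\left(-\frac{n-K}{32\,\overline{\log}(K)\,\overline H}\right).
$$

It remains to show that $\widehat U=U^*$ on $\xi$. We assume $\xi$ for the rest of the section.

### 4.1 The Induction

We prove by induction on $k$ that no arm is deactivated much too early:

$$
G_{j_k}\ge\tfrac12G_{(k)}. \tag{3}
$$

Fix $k\geq 1$ and suppose that (3) holds for all earlier phases. Write $\gamma=G_{(k)}$, $\widehat G_i=G_i(\widehat\mu(k))$ and $e_j=|\widehat\mu_j(k)-\mu_j|$. An arm $j$ that is active in phase $k$ has $e_j\le\gamma/8$. An arm $j$ deactivated in phase $l<k$ has $e_j\le G_{(l)}/8\le G_j/4$. Therefore

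$$
e_j\le\tfrac14\max\{\gamma,G_j\}\qquad\text{for every arm } j. \tag{4}
$$

**Step 1: From the true means to the estimates.** Let $i$ be any arm with $G_i\ge\gamma$. For some arm $j$,

$$
\widehat G_i\overset{(a)}{\ge}\max\{G_i,G_j\}-e_j\overset{(b)}{\ge}\tfrac34\max\{G_i,G_j\}\ge\tfrac34G_i, \tag{5}
$$

where **(a)** is Lemma 2(ii) with $(x,y)=(\mu,\widehat\mu(k))$, and **(b)** uses (4).

At least $k$ arms have $G_i\ge\gamma$, and only $k-1$ arms have been deactivated, so one such arm is active. The choice of $j_k$ then gives $\widehat G_{j_k}\ge\frac34\gamma$. Combining this with (5) for the arms with $G_j\geq\gamma$, we get

$$
\max\{\widehat G_{j_k},\widehat G_j\}\ge\tfrac34\max\{\gamma,G_j\}\qquad\text{for every arm } j. \tag{6}
$$

**Step 2: From the estimates to the true means.** For some arm $j$,

$$
G_{j_k}\overset{(a)}{\ge}\max\{\widehat G_{j_k},\widehat G_j\}-e_j\overset{(b)}{\ge}\left(\tfrac34-\tfrac14\right)\max\{\gamma,G_j\}\ge\tfrac12\gamma,
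$$

where **(a)** is Lemma 2(ii) with $(x,y)=(\widehat\mu(k),\mu)$, and **(b)** uses (6) and (4). This proves (3).

### 4.2 Correctness of the Output

Every arm is $j_k$ for some $k$, so $\xi$ and (3) give $|\widehat\mu_j(K)-\mu_j|\le G_j/4$ for all $j$. Suppose that $\widehat U\ne U^*$. Then Lemma 2(i) provides an arm $j$ with

$$
G_j\le g_{\widehat U}(\widehat\mu(K))+\tfrac14G_j\le\tfrac14G_j,
$$

since $\widehat U$ is optimal for $\widehat\mu(K)$. This contradicts $G_j>0$ and proves Theorem 1. □

**Remark.** The bound also holds for the variant in Figure 5 of Gabillon et al. [2016], which accepts $j_k$ in phase $k$ exactly when $j_k\in U^*(\widehat\mu(k))$. Suppose that, on $\xi$, we had $j_k\in U^*\oplus U^*(\widehat\mu(k))$. Lemma 2(i) with $(x,y)=(\widehat\mu(k),\mu)$ and $U=U^*$ would give $\max\{\widehat G_{j_k},\widehat G_j\}\le e_j$ for some $j$. This contradicts (4) and (6).

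## 5 The Fixed Confidence Bound: Proof of Theorem 2

In this section we apply Lemma 1 at a corner of the confidence box $B_t=\prod_i[\widehat\mu_i-\beta_i,\widehat\mu_i+\beta_i]$. By the definition of $g^\pm$,

$$
g_W^-\le g_W(z)\le g_W^+\qquad\text{for all } z\in B_t,\ W\in\mathcal C. \tag{7}
$$

Hoeffding's inequality shows that $|\overline X_{i,s}-\mu_i|\le\sqrt{\log(4Ks^2/\delta)/(2s)}$ for all $i$ and $s$, except with probability at most $\sum_{s\geq1}\delta/(2s^2)<\delta$. We work on this event. Since $T_i\le t$, we have $\mu\in B_t$ for all $t\ge K$. Then $g^-_{U^*}\le g_{U^*}(\mu)<0$, so $U^*$ is always in $\mathcal U_t$ and is the only possible output.

Consider a time $t$ with $|\mathcal U_t|>1$. For distinct $W,W'\in\mathcal U_t$ we have $g^+_W\ge-\widehat G^-_{W,W'}>0>g_W^-$, so $W\in\mathcal U'_t$. Hence the pair $(U,V)=(U_t,V_t)$ exists, and

$$
a:=\widehat G^+_{V,U}=g_U^+=\max_{W\in\mathcal U_t'}g_W^+>0.
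$$

**Step 1: $G_{I(t)}\le2a$.** Let $z_i=\widehat\mu_i-\beta_i$ for $i\in U$, and $z_i=\widehat\mu_i+\beta_i$ otherwise. Then $G_{W,U}(z)=\widehat G^+_{W,U}$ for all $W\neq U$, so $g_U(z)=G_{V,U}(z)=a$. Lemma 1 and (7) give $g_V^-\le g_V(z)\le a$.

If $V\in\mathcal U_t'$, then $g_V^+\le a$. Otherwise $g_V^+\le2g_V^-\le2a$. By (2) and (7),

$$
G_{I(t)}\le\max\{g_U^+,g_V^+\}\le2a.
$$

**Step 2: $a<8\beta_{I(t)}$.** This step follows Lemma 10 of Gabillon et al. [2016]. Let $\overline\beta$ be the average of the $\beta_i$ over $U\oplus V$. The sampling rule ensures that $\overline\beta\le2\beta_{I(t)}$. Since $U\in\mathcal U'_t$,

$$
a/2>g_U^-\ge\widehat G^-_{V,U}=a-2\overline\beta,
$$

and so $a<4\overline\beta\le8\beta_{I(t)}$.

**Step 3: Counting samples.** After initialization, arm $i$ is sampled only when $G_i<16\beta_i$, that is, when $T_i<128H_i\log(4Kt^2/\delta)$. Sum over the arms and use $K\le H$. Every time $t\geq K$ reached by the algorithm then satisfies

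$$
t\le K+128H\log(4Kt^2/\delta)\le129H\log(4Kt^2/\delta).
$$

Substituting $\log t\le t/(516H)+\log(516H)$ yields

$$
t\le258H\log(4K/\delta)+516H\log(516H),
$$

which proves Theorem 2. □

## 6 Comparison with the Width-Based Complexity

We recall the definitions of Chen et al. [2014]. An *exchange class* is a collection of pairs $(b_+,b_-)$ of disjoint sets of arms with the following property. For all $U,V\in\mathcal C$ and $i\in U\setminus V$, it contains a pair such that $i\in b_-\subseteq U\setminus V$ and $b_+\subseteq V\setminus U$, and such that $U\oplus S$ and $V\oplus S$ are decisions, where $S=b_+\cup b_-$.

The quantity $\operatorname{width}(\mathcal C)$ is the minimum, over exchange classes, of the largest value of $|b_+|+|b_-|$. The gap of arm $i$ is $\Delta_i=\min\{\mu_{U^*}-\mu_U: i\in U\oplus U^*\}$.

**Theorem 3** (Gabillon et al., 2016). *Under the assumptions of Section 2, $H_i\le\operatorname{width}(\mathcal C)^2/\Delta_i^2$ for every arm $i$.*

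*Proof.* Let $U$ attain the minimum that defines $G_i$, so that $i\in U\oplus U^*$. Apply the exchange property to $U$ and $U^*$, in the appropriate order. It gives a set $S$ with $i\in S\subseteq U\oplus U^*$ and $|S|\le\operatorname{width}(\mathcal C)$, such that $U\oplus S$ and $U^*\oplus S$ are decisions. Then

$$
G_i=g_U(\mu)\ge\frac{\mu_{U\oplus S}-\mu_U}{|S|}\overset{(a)}{=}\frac{\mu_{U^*}-\mu_{U^*\oplus S}}{|S|}\overset{(b)}{\ge}\frac{\Delta_i}{\operatorname{width}(\mathcal C)},
$$

where **(a)** holds because the exchange only moves arms between the two decisions, and **(b)** uses $i\in S$. □

## 7 Discussion

Lemma 2 has a geometric reading. The simplicity $G_i$ is the sup-norm distance from $\mu$ to the set of vectors $y\in\mathbb R^K$ for which some optimal decision differs from $U^*$ at $i$. Indeed, Lemma 2(i) shows that every such $y$ is at distance at least $G_i$. Conversely, let $U$ attain $G_i$. Raising the means in $U$ by $G_i$ and lowering the others by $G_i$ makes $U$ optimal.

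Thus $G_i$ is the consistent optimality radius of Huang et al. [2018] for linear rewards, except that they restrict $y$ to $[0,1]^K$. They also prove the analogue of Theorem 3 for their radius.

A sup-norm Lipschitz bound alone does not give the induction in Section 4, because deactivated arms can have errors much larger than the current scale $G_{(k)}$. The term $G_j(x)$ in Lemma 2(ii) absorbs those errors in both directions of the comparison.
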